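# A Simple Proof of Corrected Iteration Bounds for Two Quadratic Programming Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franc and Hlaváč stated iteration bounds for two solvers of convex quadratic programming (QP) tasks, one on a simplex and one on a product of two simplices. The bounds depend on the precision $\varepsilon$ and on a diameter $D$. This paper proves them for $\varepsilon\le 2D^2$ and $\varepsilon\le 8D^2$, respectively, by summing one inequality over the coordinates. In the second task, $D$ may be any upper bound on the diameters of the two simplices in the norm given by the Hessian. For every larger $\varepsilon$ the published bounds have counterexamples. The same proof gives corrected bounds, which hold for all $\varepsilon>0$ and are smaller than the published ones by factors of two and four when $\varepsilon\le D^2$.

## 1 Introduction

Franc and Hlaváč [4] proposed solvers for the generalized minimal norm problem (MNP) and the generalized nearest point problem (NPP). An iteration moves weight between two of the $m$ variables. The receiving variable has the least partial derivative in its simplex, and the other variable is chosen to maximize the decrease of the objective. Theorems 1 and 2 of [4] assert that, for every $\varepsilon>0$, an initial error $h_0$ is reduced to at most $\varepsilon$ within

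$$t_{\mathrm{MNP}}=\frac{2D^2(m-1)}{\varepsilon^2}\,h_0\qquad\text{and}\qquad t_{\mathrm{NPP}}=\frac{8D^2(m-2)}{\varepsilon^2}\,h_0 \tag{1}$$

iterations, respectively. The proofs are deferred to the thesis [3]. I have not been able to consult it, so the comparison below is with the other literature.

A proof of (1) meets two obstacles: a step may be cut short by the boundary, and the dependence on $m$ must be linear. For the related method of Mitchell, Demyanov and Malozemov [13], López and Dorronsoro [12] gave a simplified convergence proof, and Lacoste-Julien and Jaggi [9] obtained a rate by counting the shortened steps separately. Hush and Scovel [7] introduced rate certifying pairs, which were developed further by List and Simon [11] and by Hush et al. [6]. That technique follows a single good pair of variables, and its direct use here gives a bound quadratic in $m$. Beck [2] proved a sublinear rate for two-coordinate descent when the variables have lower bounds only.

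The closest argument is that of Tseng and Yun [16], used also by Necoara and Patrascu [14] and by Ramesh et al. [15]. It solves an auxiliary problem in all the variables and splits the solution into two-coordinate moves by a conformal decomposition lemma. A second lemma compares the sum of the separate gains with the gain of the whole move. For greedy selection this gives a linear dependence on $m$, but the selection rules and the constants differ from those of [4].

The proof below borrows from that work the idea of comparing the best move with an average of moves. Such averaging goes back at least to the greedy approximation results of Jones [8] and Barron [1], and it was recently used for moves towards vertices by Li, Condat and Richtárik [10]. The bound on the error by linearization is due to Frank and Wolfe [5].

The simplification is to average over the very segments that the algorithm examines, at one common relative step length. The linear terms then add up exactly to the Frank–Wolfe gap. No auxiliary problem or decomposition lemma is needed. The optimal step length is never computed, so shortened steps need no separate treatment. One calculation covers both tasks, and it uses no cited result.

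The bounds (1) cannot be proved for every $\varepsilon>0$, because they can fail when $\varepsilon>2D^2$ and $\varepsilon>8D^2$, respectively. They are proved here for all other $\varepsilon$, as consequences of bounds which need no restriction on $\varepsilon$.

Section 2 fixes the notation. Section 3 contains the proof, the two theorems and the counterexamples. Section 4 concludes.

## 2 Generalized Minimal Norm and Nearest Point Problems

Both tasks ask for a minimizer $\boldsymbol\alpha^*$ of

$$Q(\boldsymbol\alpha)=\tfrac12\langle\boldsymbol\alpha,\mathbf H\boldsymbol\alpha\rangle+\langle\boldsymbol c,\boldsymbol\alpha\rangle$$

over a set $\mathcal A$, where $\boldsymbol c\in\mathbb R^m$ and $\mathbf H$ is symmetric positive definite. The indices $1,\dots,m$ are partitioned into $k$ non-empty *blocks*. The set $\mathcal A$ consists of the vectors $\boldsymbol\alpha\ge\mathbf 0$ whose entries $\alpha_i$ sum to one on each block. The generalized MNP has $k=1$ and the generalized NPP has $k=2$. Put $n=m-k$. If $n=0$, then $\mathcal A$ is a single point and no iteration is needed, so assume $n\ge1$.

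Let $\boldsymbol\delta_i$ be the $i$-th unit vector, let $\|\boldsymbol x\|_{\mathbf H}^2=\langle\boldsymbol x,\mathbf H\boldsymbol x\rangle$, and put

$$d=\max\{\|\boldsymbol\delta_i-\boldsymbol\delta_j\|_{\mathbf H}: i,j\text{ lie in the same block}\}.$$

A norm is convex, so $d$ is the largest of the diameters of the $k$ simplices. The only property of $D$ used in the theorems is

$$D\ge d. \tag{2}$$

For the MNP, $D=\max_{\boldsymbol\alpha,\boldsymbol\beta\in\mathcal A}\|\boldsymbol\alpha-\boldsymbol\beta\|_{\mathbf H}=d$. The formula for $D$ in [4] contains a misprint, and its literal reading is also treated in Section 3.4. For the NPP, [4] leaves the definition of $D$ to [3]. Here any $D$ satisfying (2) is allowed, for instance $d$ itself or the diameter of $\mathcal A$.

## 3 Analysis of the Algorithms

### 3.1 Common Form of the Sequential Algorithms

Let $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$ be the current solution and $\boldsymbol g=\mathbf H\boldsymbol\alpha+\boldsymbol c$ the gradient. In each block choose one index with the least $g_i$ and call it the *pivot*. Let $u(i)$ be the pivot of the block containing $i$, and let $\mathcal J$ be the set of the $n$ indices which are not pivots. For $i\in\mathcal J$ put

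$$\kappa_i=g_i-g_{u(i)}\ge0,\qquad \boldsymbol\beta_i=\boldsymbol\alpha+\alpha_i(\boldsymbol\delta_{u(i)}-\boldsymbol\delta_i)\in\mathcal A .$$

The index $i$ is *admissible* if $\alpha_i\kappa_i>0$.

**Algorithm 1: The solvers of Franc and Hlaváč**

1. Take any $\boldsymbol\alpha^{(0)}\in\mathcal A$.
2. While $\boldsymbol\alpha^{(t)}$ violates the stopping condition:
   - (a) Choose the pivots and form $\boldsymbol\beta_i$ for the admissible $i$.
   - (b) Let $\boldsymbol\alpha^{(t+1)}$ minimize $Q$ over the union of the segments from $\boldsymbol\alpha^{(t)}$ to these $\boldsymbol\beta_i$.

Ties are broken arbitrarily. Step (b) amounts to selecting the segment with the largest exact improvement and minimizing along it. Thus $k=1$ gives Algorithm 2 of [4] and $k=2$ gives its Algorithm 3. In formula (24) of [4], "argmin" is read as "argmax", as the surrounding text requires.

### 3.2 Stopping Conditions

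Define the error and the Frank–Wolfe gap of $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$ by

$$h_t=Q(\boldsymbol\alpha)-Q(\boldsymbol\alpha^*),\qquad G_t=\sum_{i\in\mathcal J}\alpha_i\kappa_i .$$

The function $Q$ is convex and the entries of $\boldsymbol\alpha-\boldsymbol\alpha^*$ sum to zero on each block. Hence

$$h_t\le\langle\boldsymbol g,\boldsymbol\alpha-\boldsymbol\alpha^*\rangle=\sum_{i\in\mathcal J}\kappa_i(\alpha_i-\alpha_i^*)\le G_t. \tag{3}$$

The theorems of [4] concern the *$\varepsilon$-optimality condition* $h_t\le\varepsilon$. An implementation tests the *gap condition* $G_t\le\varepsilon$, which is the test $Q-Q_{LB}\le\varepsilon$ of [4]. If either condition is violated, then $G_t>\varepsilon$. In particular, an admissible index exists and the next iteration is well defined.

### 3.3 Improvement over the Line Segments

**Lemma 1.** *Let $\varepsilon>0$ and $L\ge\max(kd^2,\varepsilon)$. Algorithm 1 performs at most $nLh_0/\varepsilon^2$ iterations under the $\varepsilon$-optimality condition, and at most $2nLh_0/\varepsilon^2$ under the gap condition.*

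*Proof.* Put $\tau=\varepsilon/L\le1$ and $p=\tau/(2n)\le\frac12$. Consider an iteration performed from $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$. For every $i\in\mathcal J$,

$$h_t-h_{t+1}\;\ge\;Q(\boldsymbol\alpha)-Q\big(\boldsymbol\alpha+\tau(\boldsymbol\beta_i-\boldsymbol\alpha)\big)\;=\;\tau\alpha_i\kappa_i-\tfrac12\tau^2\alpha_i^2\|\boldsymbol\delta_{u(i)}-\boldsymbol\delta_i\|_{\mathbf H}^2 . \tag{4}$$

For admissible $i$ this is step (b). For the other $i$ the right side is at most zero, while the left side is non-negative.

Sum (4) over the $n$ indices of $\mathcal J$. Since $\sum_i\alpha_i^2\le k$ and $\tau kd^2\le\varepsilon<G_t$, the result is

$$h_t-h_{t+1}\;\ge\;\frac{\tau}{n}\Big(G_t-\frac{\tau kd^2}{2}\Big)\;\ge\;p\,G_t . \tag{5}$$

Suppose that at least $T\ge1$ iterations are performed. By (5), each of them gains more than $p\varepsilon$. So $T<h_0/(p\varepsilon)=2nLh_0/\varepsilon^2$, which proves the second claim.

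Under the $\varepsilon$-optimality condition, $h_{T-1}>\varepsilon$. By (3) and (5), $h_{t+1}\le(1-p)h_t$ for $t<T$. Therefore

$$\varepsilon<(1-p)^{T-1}h_0\le\frac{h_0}{2pT}, \tag{6}$$

where the last step follows from the binomial theorem and $p\le\frac12$:

$$2Tp(1-p)^{T-1}\le\big((1-p)+p\big)^T-\big((1-p)-p\big)^T\le1 .$$

Thus $T<h_0/(2p\varepsilon)=nLh_0/\varepsilon^2$. ∎

The dependence on $n$ is linear because the $n$ quadratic terms in (4) are bounded together rather than one by one. For $\varepsilon\le D^2$, the second claim already gives both bounds (1), so the proof can stop there. Inequality (6) is needed only to improve the constants and to reach the remaining values of $\varepsilon$.

### 3.4 Bound for the Generalized Minimal Norm Problem

**Theorem 1.** *For every $\boldsymbol\alpha^{(0)}\in\mathcal A$ and every $\varepsilon>0$, the solver for the generalized MNP reaches a vector with $Q(\boldsymbol\alpha)-Q(\boldsymbol\alpha^*)\le\varepsilon$ within*

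$$\frac{\max(D^2,\varepsilon)\,(m-1)}{\varepsilon^2}\,\big(Q(\boldsymbol\alpha^{(0)})-Q(\boldsymbol\alpha^*)\big)$$

*iterations. This number is at most $t_{\mathrm{MNP}}$ if $\varepsilon\le2D^2$. If $\varepsilon\le D^2$, it equals $t_{\mathrm{MNP}}/2$, and the bound $t_{\mathrm{MNP}}$ holds also under the gap condition.*

*Proof.* Apply Lemma 1 with $k=1$ and $L=\max(D^2,\varepsilon)$. ∎

The definition of $D^2$ printed in [4] begins with $\langle\boldsymbol\alpha,\mathbf H\boldsymbol\beta\rangle$ in place of $\langle\boldsymbol\alpha,\mathbf H\boldsymbol\alpha\rangle$. Taken literally, it defines $\tilde D^2=\max_{\boldsymbol\alpha,\boldsymbol\beta\in\mathcal A}\langle\boldsymbol\beta-\boldsymbol\alpha,\mathbf H\boldsymbol\beta\rangle$. Adding the values at $(\boldsymbol\delta_i,\boldsymbol\delta_j)$ and $(\boldsymbol\delta_j,\boldsymbol\delta_i)$ shows that $d^2\le2\tilde D^2$. So Lemma 1 with $L=2\tilde D^2$ gives the published bound under this reading too, for $\varepsilon\le2\tilde D^2$.

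### 3.5 Bound for the Generalized Nearest Point Problem

**Theorem 2.** *Let $D\ge d$. For every $\boldsymbol\alpha^{(0)}\in\mathcal A$ and every $\varepsilon>0$, the solver for the generalized NPP reaches a vector with $Q(\boldsymbol\alpha)-Q(\boldsymbol\alpha^*)\le\varepsilon$ within*

$$\frac{\max(2D^2,\varepsilon)\,(m-2)}{\varepsilon^2}\,\big(Q(\boldsymbol\alpha^{(0)})-Q(\boldsymbol\alpha^*)\big)$$

*iterations. This number is at most $t_{\mathrm{NPP}}$ if $\varepsilon\le8D^2$, and it equals $t_{\mathrm{NPP}}/4$ if $\varepsilon\le2D^2$. If $\varepsilon\le4D^2$, the bound $t_{\mathrm{NPP}}$ holds also under the gap condition.*

*Proof.* Apply Lemma 1 with $k=2$ and $L=\max(2D^2,\varepsilon)$. ∎

### 3.6 Necessity of the Correction

The following examples show that, under the $\varepsilon$-optimality condition, the ranges $\varepsilon\le2D^2$ and $\varepsilon\le8D^2$ for (1) cannot be enlarged.

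For the MNP, take $m=2$, $\mathbf H=\sigma\mathbf I$ with $\sigma>0$, $\boldsymbol c=(0,\gamma)$ and $\boldsymbol\alpha^{(0)}=(0,1)$. Then $D^2=2\sigma$ and

$$Q(1-s,s)=\tfrac12\sigma+(\gamma-\sigma)s+\sigma s^2,\qquad 0\le s\le1 .$$

If $\gamma\ge\sigma$, the minimum is at $s=0$ and $h_0=\gamma$. Given any $\varepsilon>2D^2$, choose $\gamma$ with $\varepsilon<\gamma<\varepsilon^2/(2D^2)$. At least one iteration is needed, yet $t_{\mathrm{MNP}}<1$. The same argument works with $\tilde D^2=\sigma$ in place of $D^2$.

For the NPP, add a third variable which forms a block by itself, with $\mathbf H=\sigma\mathbf I$ and $c_3=0$. This changes $Q$ on $\mathcal A$ by a constant. Let $D\ge d$ be any diameter which does not depend on $\boldsymbol c$. Given $\varepsilon>8D^2$, choose $\varepsilon<\gamma<\varepsilon^2/(8D^2)$. Again an iteration is needed and $t_{\mathrm{NPP}}<1$.

The failure is not a matter of rounding. Consider the MNP with any $m\ge2$ and

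$$\mathbf H=\sigma\mathbf I,\quad 0<\sigma<\tfrac1m,\quad \boldsymbol c=(0,1,\dots,1),\quad\boldsymbol\alpha^{(0)}=(\tfrac1m,\dots,\tfrac1m),\quad\varepsilon=\tfrac1{2m}.$$

Here $Q(\boldsymbol\alpha^*)\le Q(\boldsymbol\delta_1)=\sigma/2$. An iteration changes two entries. As long as $2t<m-1$, some entry other than the first still equals $1/m$, so $h_t\ge1/m-\sigma/2>\varepsilon$. At least $(m-1)/2$ iterations are therefore needed, whereas $t_{\mathrm{MNP}}\to0$ as $\sigma\to0$.

## 4 Conclusions

Both iteration bounds of [4] follow from summing inequality (4) over the segments available to the solver. The bounds hold for $\varepsilon\le2D^2$ in the generalized MNP and, with any $D\ge d$, for $\varepsilon\le8D^2$ in the generalized NPP. Beyond these thresholds they can fail. Replacing $2D^2$ by $\max(D^2,\varepsilon)$ and $8D^2$ by $\max(2D^2,\varepsilon)$ makes them valid for every $\varepsilon>0$ and loses nothing within the two ranges.
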